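\documentclass[onecolumn,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\wt}{\widetilde}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dn}{D_{\mathrm{null}}}
\newcommand{\hDn}{\hat D_{\mathrm{null}}}

\begin{document}
\title{A short proof of the guarantees for learning conservation laws in unknown quantum dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of the theorem of Zhan, Elben, Huang, and Tong on counting the conservation laws of unknown $N$-qubit dynamics from classical shadows, including its $\wt\Or(N^2)$ sample complexity at constant correlation length. The proof rests on a deterministic observation: a matrix has small norm if each column has small coordinates in the singular basis of the remaining columns. The scalar Bernstein inequality and a union bound then suffice, with no Gaussian approximation and no matrix concentration inequality. We also prove the two accompanying testing theorems without polynomial interpolation.
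\end{abstract}

\maketitle

\section{Introduction}

Randomized measurements turn a quantum experiment into classical data from which many properties of the system can be inferred at once \cite{HKP}. Among the most informative are its conservation laws, which constrain transport and thermalization. A conserved sum of local observables is a linear relation among time series of expectation values, so it can be found as a null vector of a data matrix \cite{Bentsen,Li}.

Zhan, Elben, Huang, and Tong \cite{ZEHT} showed that this method tolerates shot noise. Their main theorem states that, with $\wt\Or(N^3\epsilon^{-2})$ samples, the number of singular values of the measured data matrix below $\epsilon$ is at least the number of conservation laws. At constant correlation length, $\wt\Or(N^2\epsilon^{-2})$ samples are enough. The difficulty lies in the second statement. It requires a nearly optimal bound on the spectral norm of a noise matrix whose columns have dependent, non-Gaussian entries. Adding up the entrywise errors costs $N^3\epsilon^{-2}$ samples, and applying Bernstein's inequality directly on a net of the sphere adds a term $N^{5/2}\epsilon^{-1}$.

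In this work, we show that only $\Or(N)$ directions need to be checked for each column of the noise matrix, namely the left singular vectors of the \emph{other} columns. These directions are independent of the column being checked, so each check is a tail bound for an average of independent scalars. That the checks control the norm follows from a few lines of linear algebra. We obtain both statements at once, for the same algorithm and under the same assumption on correlations. We then give short proofs of the two testing theorems of Ref.~\cite{ZEHT}, improving the second from $\epsilon^{-4}$ to $\epsilon^{-3}$.

Norm bounds of this kind have a long history. The proof in Ref.~\cite{ZEHT} treats the noise as Gaussian, on the grounds of the central limit theorem, and then quotes the noncommutative Khintchine inequality. The Gaussian approximation can be avoided with Rudelson's inequality or the matrix Bernstein inequality. These rest in turn on the noncommutative Khintchine inequality, the Golden--Thompson inequality, or Lieb's theorem \cite{Rudelson,Oliveira,Tropp12}, and their elementary treatments go through exchangeable pairs or symmetrization together with trace inequalities \cite{Mackey,Tropp15}. Ref.~\cite{Cedillo} analyzes a related data matrix through entrywise errors, aiming only at polynomial sample complexity.

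The closest antecedent of our argument is the work of Srivastava and Vershynin \cite{SV}, which builds on the barrier method of Batson, Spielman, and Srivastava \cite{BSS}. From it we take the soft spectral edge and the expansion of a resolvent quadratic form in an independent eigenbasis. That work and its refinements \cite{CT,Sharp} add the columns one at a time, and most of their effort goes into controlling how the edge moves. We instead locate the edge in a single step, using the trace identity familiar from proofs of the Marchenko--Pastur law \cite{SB,Yaskov}. The ingredients are therefore known, but we are not aware of an earlier statement of the resulting Lemma~\ref{lem:loo}.

\section{Algorithm Description}
\label{sec:algorithm}

We use the setting and the learning algorithm of Ref.~\cite{ZEHT}. There are $N$ qubits on a $D$-dimensional lattice, and an initial state $\rho$ drawn from a distribution $\mathcal D$ evolves to $\rho(t)$ under arbitrary unknown dynamics. Let $P_1,\dots,P_p$ be the Pauli operators supported on at most $k$ adjacent qubits. Both $k$ and $D$ are constants, so $p=\Or(N)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\wt\Or$ hides logarithmic factors.

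\vspace{1em}
\noindent\textbf{Classical shadows.}
One sample consists of measuring every qubit of one copy of a state in an independent, uniformly random Pauli basis \cite{HKP}. For a Pauli operator $P$ of weight $w$, let $\zeta(P)$ be $3^w$ times the product of the $\pm1$ outcomes on its support if all $w$ bases match $P$, and $0$ otherwise. A match has probability $3^{-w}$. Hence
\begin{equation}
\label{eq:shadow}
\EE\,\zeta(P)=\langle P\rangle,\qquad \EE\,\zeta(P)^2=3^w,\qquad |\zeta(P)|\le 3^w .
\end{equation}
Also, $\zeta(P)\zeta(P')=\zeta(PP')$ when $P$ and $P'$ have disjoint supports.

\vspace{1em}
\noindent\textbf{Learning conservation laws.}
Choose $N_T$ times and draw $N_I$ initial states. We condition on these choices, label the $m=N_TN_I$ evolved states by $j$, and write $\langle\cdot\rangle_j$ for expectation values in them. The data matrix $X\in\RR^{p\times m}$ has entries $X_{ij}=\langle P_i\rangle_j$. Its estimate $\hat X_{ij}$ is the average of $\zeta(P_i)$ over $N_s$ samples of state $j$. The entries of one column share their samples, and different columns are independent. The total number of samples is $mN_s$.

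Let $\Pi$ be the orthogonal projection on $\RR^m$ that subtracts, for each initial state, the average over the $N_T$ times. Define
\begin{equation}
W=X\Pi,\qquad \hat W=\hat X\Pi,\qquad E=\hat X-X .
\end{equation}
An observable $O=\sum_ic_iP_i$ is conserved if $\tr[O\rho(t)]$ is constant in $t$ for every $\rho$ in the support of $\mathcal D$, and in that case $c^\top W=0$. The number $N_c$ of linearly independent conserved quantities is therefore at most $\Dn=\dim\ker W^\top$. The algorithm returns the span $V$ of the left singular vectors of $\hat W$ with singular value below $\epsilon$, including $\ker\hat W^\top$, and the count $\hDn=\dim V$.

\vspace{1em}
\noindent\textbf{Testing conservation laws.}
Given candidates $O_1,\dots,O_\chi$, put $f_i(t)=\tr[O_i\rho(t)]$ and
\begin{equation}
d(O_i,\rho)=\max_{t\in[0,T]}\Big|f_i(t)-\frac1T\int_0^Tf_i(s)\,\mathrm ds\Big| .
\end{equation}
The task is to decide between
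\begin{equation}
\label{eq:hypotheses}
\EE_{\rho\sim\mathcal D}\,d(O_i,\rho)=0\qquad\text{and}\qquad \EE_{\rho\sim\mathcal D}\,d(O_i,\rho)\ge\epsilon .
\end{equation}
Ref.~\cite{ZEHT} reconstructs $f_i$ by robust polynomial interpolation \cite{Kane}. We only estimate $f_i$ on a fixed grid of times and compare the largest estimate with the smallest.

\section{Rigorous Guarantees}

As in Ref.~\cite{ZEHT}, constant correlation length means that there are constants $C_0$ and $\xi$ such that
\begin{equation}
\label{eq:decay}
|\langle P_iP_{i'}\rangle_j-\langle P_i\rangle_j\langle P_{i'}\rangle_j|\le C_0\,e^{-\operatorname{dist}(P_i,P_{i'})/\xi}
\end{equation}
for all $i,i',j$. Nothing is assumed about higher correlation functions. The main theorem, Theorem~1 of Ref.~\cite{ZEHT}, reads as follows once the logarithms are made explicit.

\begin{thm}
\label{thm:main}
Let $p,m=\Or(N)$, $0<\epsilon\le1$, and $0<\delta\le1/2$. Then $N_c\le\hDn$ holds with probability at least $1-\delta$ using
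\[
\Or\big(N^3\epsilon^{-2}\log(N/\delta)\big)
\]
samples. Under \eqref{eq:decay}, $\Or(N^2\epsilon^{-2}\log(N/\delta))$ samples suffice. The same statements hold for the median of $\hDn$ over $\Or(\log\delta^{-1})$ independent runs, with $\log(N/\delta)$ replaced by $\log N\log\delta^{-1}$.
\end{thm}

The complete proof is in Appendix~\ref{app:counting}, which treats general $p$ and $m$. The statement about the median is the one made in Ref.~\cite{ZEHT}; the first two statements show that a single run is enough. Since $\epsilon$ is a precision parameter, $\epsilon\le1$ is the regime of interest. Ref.~\cite{ZEHT} does not state a range for it, however, so Appendix~\ref{app:large} supplies the same $\wt\Or$ bounds for larger thresholds.

Next we turn to testing. Following Ref.~\cite{ZEHT}, we assume for every initial state that
\begin{equation}
\label{eq:derivatives}
|f_i^{(\ell)}(t)|\le \mathcal C\,\Gamma^\ell\,\ell!\qquad(\ell\ge1,\ t\in[0,T]).
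\end{equation}
Let $K=\max_i\|O_i\|$ and $B=\max_i\|O_i\|^2_{\mathrm{shadow}}$, where the squared shadow norm bounds the variance of the single-sample estimator \cite{HKP}. We may assume $\epsilon\le2K$, because otherwise the second hypothesis in \eqref{eq:hypotheses} cannot hold.

\begin{thm}
\label{thm:single}
Let $\mathcal D$ be a point mass, assume \eqref{eq:derivatives}, and put $R=\lceil9(1+2\Gamma T)\log(e+2\mathcal C/\epsilon)\rceil$. One set of $\Or(RB\epsilon^{-2}\log(R/\delta))$ samples decides \eqref{eq:hypotheses} for every $i$, each decision being correct with probability at least $1-\delta$.
\end{thm}

This is Theorem~2 of Ref.~\cite{ZEHT}, with the logarithms of its supplemental version. The factor $\Gamma T$ there counts time segments and is to be rounded up. The proof is in Appendix~\ref{app:single}.

\begin{thm}
\label{thm:ensemble}
For arbitrary $\mathcal D$, under \eqref{eq:derivatives}, $\wt\Or\big((1+\Gamma T)KB\epsilon^{-3}\log(\chi/\delta)\big)$ samples decide \eqref{eq:hypotheses} correctly for all $i$ simultaneously, with probability at least $1-\delta$.
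\end{thm}

This implies Theorem~3 of Ref.~\cite{ZEHT}, which has $K^2\epsilon^{-4}$ in place of $K\epsilon^{-3}$. The saving, proved in Appendix~\ref{app:ensemble}, arises because one violating initial state already refutes the first hypothesis.

\section{Conclusion and Outlook}

We have shown that the counting guarantee of Ref.~\cite{ZEHT} follows from one resolvent computation and $pm$ scalar tail bounds. The argument uses only that different columns are measured independently and that the single-sample estimators are unbiased and bounded, with bounded covariance. It therefore applies to any measurement scheme with these properties. The factor $\log N$ in Theorem~\ref{thm:main} comes from the union bound, and we do not know whether an equally short argument can remove it.

\clearpage
\appendix
\begin{center}
{\large\textbf{Supplemental Material}}
\end{center}

Appendix~\ref{app:counting} contains the whole proof of Theorem~\ref{thm:main} and uses none of the later appendices. Appendices~\ref{app:single} and~\ref{app:ensemble} prove Theorems~\ref{thm:single} and~\ref{thm:ensemble}. Appendix~\ref{app:large} covers thresholds $\epsilon>1$.

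We use two textbook scalar inequalities \cite{BLM}. Let $\bar Y$ be the average of $n$ independent copies of a real random variable $Y$. Bernstein's inequality states that if $\operatorname{Var}Y\le v$ and $|Y-\EE Y|\le b$, then
\[
\Pr\big[|\bar Y-\EE Y|>\eta\big]\le2\exp\Big(-\frac{n\eta^2}{2v+2b\eta/3}\Big).
\]
Hoeffding's inequality states that if $Y$ lies in an interval of length $l$, then each of the events $\pm(\bar Y-\EE Y)\ge\eta$ has probability at most $e^{-2n\eta^2/l^2}$.

\section{Counting conservation laws}
\label{app:counting}

\subsection{Reducing to the norm of the noise}

As in Ref.~\cite{ZEHT}, it is enough to show that $\|E\|<\epsilon$. Indeed, let $c^\top W=0$, and let $c_\perp$ be the component of $c$ orthogonal to $V$. The singular values of $\hat W$ belonging to $V^\perp$ are at least $\epsilon$, so
\begin{equation}
\label{eq:reduction}
\epsilon\|c_\perp\|\le\|c^\top\hat W\|=\|c^\top E\Pi\|\le\|E\|\,\|c\| .
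\end{equation}
If $\|E\|<\epsilon$, no nonzero such $c$ lies in $V^\perp$, and hence $N_c\le\Dn\le\hDn$. Equation~\eqref{eq:reduction} also contains the accuracy guarantee of Ref.~\cite{ZEHT}: the projection of a conserved unit vector onto $V$ has length at least $\sqrt{1-\|E\|^2/\epsilon^2}$.

\subsection{Leaving out one column}

The following lemma is deterministic.

\begin{lem}
\label{lem:loo}
Let $E\in\RR^{p\times m}$ have columns $x_1,\dots,x_m$, and let $\eta>0$. Suppose that, for each $j$, the matrix $S_j=\sum_{l\ne j}x_lx_l^\top$ has an orthonormal eigenbasis in which every coordinate of $x_j$ has absolute value at most $\eta$. Then $\|E\|^2<2(p+m)\eta^2$.
\end{lem}

\begin{proof}
Let $S=EE^\top=S_j+x_jx_j^\top$. As $z$ runs from $\|S\|$ to $\infty$, the function $\tr(zI-S)^{-1}$ decreases continuously from $\infty$ to $0$. Fix $z>\|S\|$ at which it equals $1/(2\eta^2)$, and put $G=(zI-S)^{-1}$ and $G_j=(zI-S_j)^{-1}$. Since $S_j\preceq S$, we have $0\prec G_j\preceq G$. The matrix $G_j$ is diagonal in the given basis, so
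\[
y_j:=x_j^\top G_jx_j\le\eta^2\tr G_j\le\eta^2\tr G=\tfrac12 .
\]
The resolvent identity $G=G_j+G_jx_jx_j^\top G$ gives $x_j^\top Gx_j=y_j/(1-y_j)\le1$. Taking the trace of $zG=I+SG$, we conclude that
\[
\frac{\|E\|^2}{2\eta^2}<z\tr G=p+\sum_{j=1}^mx_j^\top Gx_j\le p+m .\qedhere
\]
\end{proof}

\subsection{Using classical shadows}

Let $\Sigma^j$ be the covariance matrix of the single-sample vector $\zeta=(\zeta(P_1),\dots,\zeta(P_p))$ in state $j$, and let $\Lambda=\max_j\|\Sigma^j\|$. The norm of a symmetric matrix is at most its largest absolute row sum. By \eqref{eq:shadow} and the Cauchy--Schwarz inequality, $|\Sigma^j_{ii'}|\le3^k$. If $P_i$ and $P_{i'}$ have disjoint supports, then $\zeta(P_i)\zeta(P_{i'})=\zeta(P_iP_{i'})$, so $\Sigma^j_{ii'}$ is the connected correlation in \eqref{eq:decay}. Only $\Or((1+r)^D)$ of the $P_{i'}$ lie within distance $r$ of $P_i$, so under \eqref{eq:decay} each row sum is $\Or(3^k+\sum_{r\ge1}r^De^{-r/\xi})$. As observed in Ref.~\cite{ZEHT}, we therefore have
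\begin{equation}
\label{eq:Lambda}
\Lambda\le3^kp\ \text{ in general},\qquad \Lambda=\Or(1)\ \text{ under \eqref{eq:decay}}.
\end{equation}

\begin{thm}
\label{thm:general}
For any $p$, $m$, $\epsilon>0$, and $0<\delta<1$, if
\begin{equation}
\label{eq:Ns}
N_s\ge\frac{2(p+m)(2\Lambda+3^k\epsilon)}{\epsilon^2}\,\log\frac{2pm}{\delta},
\end{equation}
then with probability at least $1-\delta$ we have $\|E\|<\epsilon$, and hence $N_c\le\Dn\le\hDn$.
\end{thm}

\begin{proof}
Put $\eta=\epsilon/\sqrt{2(p+m)}$. For a fixed unit vector $u$, the number $u^\top x_j$ is the centered average of $N_s$ independent copies of $u^\top\zeta$. This variable has variance at most $\Lambda$, and by \eqref{eq:shadow} it lies within $b=2\cdot3^k\sqrt p$ of its mean. Since $2b\eta/3\le3^k\epsilon$, Bernstein's inequality gives
\begin{equation}
\label{eq:direction}
\Pr\big[|u^\top x_j|>\eta\big]\le2\exp\Big(-\frac{N_s\eta^2}{2\Lambda+3^k\epsilon}\Big)\le\frac{\delta}{pm}.
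\end{equation}
For each $j$, choose an orthonormal eigenbasis of $S_j$ as a function of $S_j$ alone. This basis is independent of $x_j$, so \eqref{eq:direction} holds for each of its $p$ vectors. By a union bound over the $pm$ events, the hypothesis of Lemma~\ref{lem:loo} holds with probability at least $1-\delta$. In that case $\|E\|^2<2(p+m)\eta^2=\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\epsilon\le1$, Eqs.~\eqref{eq:Lambda} and \eqref{eq:Ns} bound the total number of samples $mN_s$ by
\[
\Or\Big(\frac{pm(p+m)}{\epsilon^2}\log\frac{pm}{\delta}\Big)\ \text{ in general},\qquad
\Or\Big(\frac{m(p+m)}{\epsilon^2}\log\frac{pm}{\delta}\Big)\ \text{ under \eqref{eq:decay}}.
\]
Setting $p,m=\Or(N)$ gives the first two statements. For the median, make an odd number $r\ge8\log\delta^{-1}$ of runs, each with failure probability at most $1/4$. The median is below $\Dn$ only if more than half of the runs fail. By Hoeffding's inequality this has probability at most $e^{-r/8}\le\delta$.
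\end{proof}

Ref.~\cite{ZEHT} also considers measuring each $P_i$ on its own copies. The same proof applies, with $\zeta$ a vector of $p$ independent signs. Then $\Lambda\le1$ and each $\zeta$ costs $p$ copies, which gives the first of the two bounds above.

\section{Testing conservation laws for a single initial state}
\label{app:single}

It is classical that a polynomial is controlled by its values at sufficiently many Chebyshev points \cite{EZ}, and such times have been used in Hamiltonian learning \cite{Gu}. We prove the corresponding fact directly for $f_i$, by the standard maximum-principle argument for derivative bounds.

\begin{lem}
\label{lem:grid}
Let $f:[0,T]\to\RR$ satisfy \eqref{eq:derivatives} and $\max f-\min f\ge\epsilon$. Let $R$ be as in Theorem~\ref{thm:single}, and let $t_r=\frac T2(1-\cos\frac{\pi r}{R})$ for $r=0,\dots,R$. Then $\max_rf(t_r)-\min_rf(t_r)\ge\epsilon/2$.
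\end{lem}

\begin{proof}
Subtract a constant so that $\max f=-\min f=h\ge\epsilon/2$. Put $a=1/(1+2\Gamma T)$ and $L=\log(e+2\mathcal C/\epsilon)\ge1$. By \eqref{eq:derivatives} and Taylor's theorem, $f$ extends analytically to the points at distance less than $1/\Gamma$ from $[0,T]$. Moreover, $|f(w)-f(t)|\le\mathcal C\sum_{\ell\ge1}2^{-\ell}=\mathcal C$ whenever $t\in[0,T]$ and $|w-t|\le1/(2\Gamma)$.

For real $x$ and $|y|\le a$, we have $\frac T2|\cos(x+iy)-\cos x|\le\frac T2\sinh|y|\le Ta\le1/(2\Gamma)$. Thus $g(\theta)=f\big(\frac T2(1-\cos\theta)\big)$ is analytic on the strip $|\operatorname{Im}\theta|\le a$. It satisfies $|g|\le h+\mathcal C\le he^L$ on the strip and $|g|\le h$ on the real line.

The modulus of $g(\theta)e^{iL\theta/a}$ is periodic in $\operatorname{Re}\theta$ and is at most $h$ on the lines $\operatorname{Im}\theta=0$ and $\operatorname{Im}\theta=a$. By the maximum principle it is at most $h$ between them. Together with the same argument in the lower half-plane, this gives $|g|\le eh$ for $|\operatorname{Im}\theta|\le a/L$. Cauchy's estimate then yields $|g'|\le ehL/a$ on the real line.

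Every $\theta\in[0,\pi]$ is within $\pi/(2R)$ of some $\pi r/R$, and $R\ge9L/a>e\pi L/a$. So every value of $f$ on $[0,T]$ is within $h/2$ of some $f(t_r)$. In particular, $\max_rf(t_r)\ge h/2$ and $\min_rf(t_r)\le-h/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
With $\Or(B\epsilon^{-2}\log(R/\delta))$ samples at time $t_r$, the median-of-means estimator determines any one $f_i(t_r)$ to within $\epsilon/10$, except with probability $\delta/(R+1)$ \cite{HKP}. The same samples serve every $i$. Declare $O_i$ conserved if its largest and smallest estimates differ by less than $\epsilon/4$.

With probability at least $1-\delta$, all $R+1$ estimates for $O_i$ are accurate. If $d(O_i,\rho)=0$, the difference is then at most $\epsilon/5$. If $d(O_i,\rho)\ge\epsilon$, then $\max f_i-\min f_i\ge\epsilon$, and by Lemma~\ref{lem:grid} the difference is at least $3\epsilon/10$.
\end{proof}

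\section{Testing conservation laws for an ensemble of initial states}
\label{app:ensemble}

\begin{proof}[Proof of Theorem~\ref{thm:ensemble}]
Draw $N_I=\lceil12K/\epsilon\rceil$ initial states. On each, run the test of Theorem~\ref{thm:single} with precision $\epsilon/2$ and failure probability $1/(8N_I)$. Declare $O_i$ conserved if it passes on all of them.

Under the first hypothesis, $d(O_i,\rho)=0$ almost surely, so the answer is wrong with probability at most $1/8$. Under the second, the bound $d\le2K$ gives
\[
\epsilon\le\EE\,d(O_i,\rho)\le\epsilon/2+2K\Pr[d(O_i,\rho)\ge\epsilon/2].
\]
Each state therefore has $d\ge\epsilon/2$ with probability at least $\epsilon/(4K)$. The probability of drawing no such state is at most $e^{-3}<1/8$, so the answer is wrong with probability at most $1/4$.

By Hoeffding's inequality and a union bound, a majority vote over $\Or(\log(\chi/\delta))$ repetitions is correct for all $i$ with probability at least $1-\delta$. Each repetition uses $N_I\cdot\wt\Or((1+\Gamma T)B\epsilon^{-2})$ samples.
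\end{proof}

\section{Counting with a large threshold}
\label{app:large}

If $\epsilon$ grows with $N$, the term $3^k\epsilon$ in \eqref{eq:Ns} can exceed $\Lambda$. To cover this regime we again leave out one column, with a Gibbs state in place of the resolvent. The next bound is a form of the known matrix Chernoff inequality \cite{Rudelson,Tropp12}. Its proof adapts the scalar stability argument of Steinke and Ullman \cite{SU}.

\begin{lem}
\label{lem:gibbs}
Let $x_1,\dots,x_m\in\RR^p$ be independent, with $\|x_j\|\le1$ and $\EE\,x_jx_j^\top\preceq\lambda I$. Then $S=\sum_jx_jx_j^\top$ satisfies $\EE\|S\|\le\log p+em\lambda$.
\end{lem}

\begin{proof}
Let $A\succeq0$ and $\|x\|\le1$. In the expansion of $x^\top(A+xx^\top)^qx$, a word containing $n$ letters $A$ contributes $\prod_rx^\top A^{n_r}x$, where $\sum_rn_r=n$. The factors are moments of a measure on $[0,\infty)$ of mass at most $1$, so by H\"older's inequality the product is at most $x^\top A^nx$. Hence $x^\top(A+xx^\top)^qx\le x^\top(A+I)^qx$. Summing with weights $1/q!$ gives $x^\top e^{A+xx^\top}x\le e\,x^\top e^Ax$.

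Put $S_j=S-x_jx_j^\top$, $\tau=e^S/\tr e^S$, and $\tau_j=e^{S_j}/\tr e^{S_j}$. Since $\tr e^{S_j}\le\tr e^S$, we get $x_j^\top\tau x_j\le e\,x_j^\top\tau_jx_j$. The entropy of $\tau$ is at most $\log p$, so
\[
\|S\|\le\log\tr e^S=-\tr[\tau\log\tau]+\tr[\tau S]\le\log p+e\sum_jx_j^\top\tau_jx_j .
\]
Finally, $\tau_j$ is a density matrix independent of $x_j$, so $\EE\,x_j^\top\tau_jx_j\le\lambda$.
\end{proof}

Now let $Q=2\cdot9^kp\log(16pm)/N_s$. By Hoeffding's inequality and a union bound over the entries, every column of $E$ has squared norm at most $Q$ with probability at least $7/8$. Form $E'$ by replacing each longer column by zero. The columns of $E'$ are independent, with second-moment matrices at most $(\Lambda/N_s)I$. Applying Lemma~\ref{lem:gibbs} to $E'/\sqrt Q$ gives $\EE\|E'\|^2\le Q\log p+em\Lambda/N_s$. By Markov's inequality, $\|E\|<\epsilon$ with probability at least $3/4$ as soon as
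\[
N_s\ge8\epsilon^{-2}\big(em\Lambda+2\cdot9^kp\log p\,\log(16pm)\big).
\]
Combining this with \eqref{eq:reduction}, \eqref{eq:Lambda}, and the median gives the sample complexities $\wt\Or(N^3\epsilon^{-2}\log\delta^{-1})$ in general and $\wt\Or(N^2\epsilon^{-2}\log\delta^{-1})$ under \eqref{eq:decay}. These hold for every $\epsilon>0$, subject only to taking at least one sample per column.

\end{document}
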